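# How Nearly Singular Can Linkage Disequilibrium Be? Sharp Limits for Heritability Estimation with Coupled Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The HEDE estimator of Song, Lin and Sur whitens the genotypes before estimating heritability. Its guarantee requires a well-conditioned linkage disequilibrium (LD) matrix, which is taken to be block diagonal in applications. We determine how far these conditions can be relaxed in the Gaussian linear model with unrestricted effects and $p/n\to\delta>1$. The SNPs form $N$ known blocks of size $m$, where $\delta/(\delta-1)<m=o(n)$, and only adjacent blocks may be correlated. Let $\kappa$ bound the norm of the off-diagonal blocks divided by the least eigenvalue of the LD matrix. We prove that, uniformly over this class, consistent whitening is possible if and only if $\kappa=o(N^2)$. Heritability is estimable at the root-$n$ rate if and only if $\kappa=O(N^2)$, and it is consistently estimable if and only if $\kappa=o(N^{5/2}\log^2m)$. Heritability thus remains estimable over a polynomial range in which no method can whiten the data. For fixed $m$, the minimax error is of order $\min\{1,n^{-1/2}+\kappa n^{-5/2}\}$, and this rate extends to sub-Gaussian designs.

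## 1 Introduction

Heritability usually has to be estimated from fewer individuals than SNPs. Fixed effects methods do this without a model for the effect sizes, but they need information about the LD matrix $\Sigma$ (Dicker, 2014; Janson et al., 2017). HEDE, proposed by Song, Lin and Sur (2024; henceforth SLS), whitens the design with an estimate $\hat\Sigma$ and then combines the debiased Lasso and ridge. SLS Theorem 4.4 gives consistency, under some further technical conditions, when the eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$ and $\|\hat\Sigma-\Sigma\|\to0$. The estimate is obtained by treating the approximately independent LD blocks of Berisa and Pickrell (2016) as exactly uncorrelated.

Neighbouring blocks are in fact somewhat correlated, and dense SNP panels have nearly singular LD (Wang and Lin, 2026). We show that either departure alone is harmless, while the two together can make heritability impossible to estimate.

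Earlier work on unknown $\Sigma$ falls into two groups. The first imposes no spatial structure (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Lu, 2026). Kong and Valiant combine polynomial approximation with unbiased moment estimates. When $p\asymp n$, their bound is informative uniformly in the effects only for condition numbers at most polylogarithmic in $n$. They also prove impossibility when neither $\Sigma$ nor the effects are restricted. Lu finds the exact minimax exponent for a linear functional of the effects at a fixed condition number. These lower bounds use unstructured covariance matrices and do not apply to LD of short range.

The second group uses locality. Blockwise regression estimators treat the blocks as uncorrelated (Shi et al., 2016; Hou et al., 2019). Banding estimates a well-conditioned matrix of short range (Bickel and Levina, 2008). The inverse of a banded matrix decays over a distance proportional to the square root of its condition number (Demko et al., 1984; Bickel and Lindner, 2010). We know of no earlier minimax theory for heritability under local LD with growing condition number.

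The decay estimate suggests that trouble begins at $\kappa\asymp N^2$, where the inverse of $\Sigma$ couples about $n$ SNPs. We prove that this is exactly where whitening becomes impossible. Heritability, however, stays estimable up to $\kappa\asymp N^{5/2}\log^2m$. Our main construction explains the gap. A chain of nearly cancelling SNPs hides a latent variable, which the data reveal only with measurement error. A small signal variance can still be separated from this error, down to a limit that we identify.

Section 2 sets up the problem, Section 3 describes the estimators, Section 4 states the results, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Problem Setup

We observe $n$ independent copies of $(x,y)$, where
$$
y=x^\top\beta+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad \epsilon\sim\mathcal N(0,\sigma^2),
$$
and $\epsilon$ is independent of $x$. The parameters $\beta\in\mathbb R^p$ and $\sigma^2>0$ are unrestricted. The heritability is $h^2=\beta^\top\Sigma\beta/\operatorname{Var}(y)$.

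**Assumption 1.** The SNPs form $N$ known consecutive blocks of size $m$, so that $p=Nm$. Moreover $p/n\to\delta\in(1,\infty)$, $m>\delta/(\delta-1)$, and $m=o(n)$.

Thus $N\asymp n/m\to\infty$. Write $\|\cdot\|$ for the Euclidean or operator norm. For $\kappa\ge0$, which may depend on $n$, let $\mathcal S(\kappa)$ consist of the positive definite matrices whose $m\times m$ blocks satisfy
$$
\Sigma_{ab}=0\quad\text{for }|a-b|\ge2,\qquad \max_a\|\Sigma_{a,a+1}\|\le\kappa\,\lambda_{\min}(\Sigma).
$$
The class $\mathcal S(0)$ contains every block-diagonal covariance, however ill-conditioned. The class $\mathcal S(\kappa)$ contains every covariance of bandwidth $m$ with condition number at most $\kappa$. We study
$$
R_n(\kappa)=\inf_{\hat h^2}\ \sup_{\Sigma\in\mathcal S(\kappa),\,\beta,\,\sigma^2}\mathbb E|\hat h^2-h^2|,\qquad\text{and set}\quad \Delta=\kappa/N^{5/2}.
$$

## 3 Methodology

### 3.1 Decomposing heritability along separators

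We use the substructuring idea of domain decomposition (Toselli and Widlund, 2005). Put $\ell=\lfloor n/(100m)\rfloor$, and call blocks $\ell,2\ell,\dots,T\ell$ *separators*, where $T=\lfloor N/\ell\rfloor$ is bounded. The other blocks form mutually uncorrelated *segments* $S_0,\dots,S_T$, each with at most $n/100$ SNPs.

Let $q_t$ be the variance of $y$ explained by $S_t$. Let $\tilde x_t$ be the population residual of separator $t$ after regression on $S_{t-1}$ and $S_t$. It is uncorrelated with all segments. With $M=\operatorname{Cov}(\tilde x)$ and $r=\operatorname{Cov}(\tilde x,y)$, orthogonality gives
$$
\beta^\top\Sigma\beta=\sum_{t=0}^Tq_t+q,\qquad q=r^\top M^{-1}r. \tag{1}
$$
The matrix $M$ is block tridiagonal and has dimension $Tm$. Each $q_t$, each block of $r$, and each block of $M$ can be estimated by the residual covariances of a least squares fit on at most three segments. Substituting these estimates in (1), dividing by the sample mean of $y^2$, and clipping to $[0,1]$ gives the *plug-in estimator*.

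### 3.2 Debiasing the inverse

For growing $m$ we debias $M^{-1}$ by polynomial approximation, following Kong and Valiant (2018).

Suppose $(v,s)$ is jointly Gaussian. Project the data on $v$ onto $k$ orthonormal directions that are determined by, and orthogonal to, the data on $s$. This gives $k$ independent $\mathcal N(0,\operatorname{Cov}(v\mid s))$ vectors, which we call *residual samples*. Split the data into seven equal folds. Each regression below then yields $2n_0$ residual samples, where $n_0=\lfloor n/20\rfloor$.

**Table 1.** The debiased estimator.

| Folds | Step |
|---|---|
| 1 | Estimate $\operatorname{Var}(y)$ and each $q_t$ from residual variances. |
| 2 | Estimate each $M_{tt}$, and multiply separator $t$ by $\hat M_{tt}^{-1/2}$. From here on, $M$ and $r$ refer to the new coordinates. |
| 3, 4 | Regress separator $t$ and $y$ on $S_{t-1},S_t$, for every $t$. This gives independent unbiased estimates $\hat r,\hat r'$ of $r$. |
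| 5, 6, 7 | Regress separators $t,t+1$ on $S_{t-1},S_t,S_{t+1}$, using one fold for each value of $t \bmod 3$. From the outer products of the $i$th residual samples, assemble a symmetric matrix $H_i$ with $\mathbb EH_i=M$. |

In the last step, different regressions in one fold use independent columns, so $H_1,\dots,H_{2n_0}$ are i.i.d. Let $\hat M$ be the average of the first $n_0$. Put $\eta=K\sqrt{m/n}$ for a large constant $K$, and $B=(\hat M+\eta I)^{-1/2}$. If this is undefined, output zero. Let $\mathcal U_j$ be the average of
$$
(I-BH_{i_1}B)\cdots(I-BH_{i_j}B)
$$
over all ordered tuples of distinct indices greater than $n_0$, with $\mathcal U_0=I$. For a polynomial $f(t)=\sum_jf_jt^j$, chosen in Appendix C, set
$$
\hat q=\sum_jf_j\,(B\hat r)^\top\mathcal U_j\,(B\hat r').
$$
Insert $\hat q$ in (1), divide by the estimate of $\operatorname{Var}(y)$, and clip.

## 4 Theoretical Properties

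**Theorem 4.1.** Under Assumption 1, there are constants $c_0,c,C>0$, depending only on $\delta$, such that the following hold for all large $n$.

(i) If $\Delta\le c_0$, then
$$
c\,\frac{1+\kappa/N^2}{\sqrt n}\le R_n(\kappa)\le C\,\frac{1+\kappa/N^2}{\sqrt n}.
$$

(ii) If $\Delta>c_0$, then
$$
c\,m^{-C/\sqrt\Delta}\le R_n(\kappa)\le C\,m^{-c/\sqrt\Delta}.
$$

**Corollary 4.1.** Under Assumption 1, $R_n(\kappa)=O(n^{-1/2})$ if and only if $\kappa=O(N^2)$, and $R_n(\kappa)\to0$ if and only if $\kappa=o(N^{5/2}\log^2m)$.

The corollary is immediate, since $\kappa/(N^2\sqrt n)\asymp\Delta/\sqrt m$ and $R_n$ is nondecreasing in $\kappa$. The upper bounds are attained by the estimator of Section 3.2. The lower bounds come from the following auxiliary problem.

Let $(g,y)\in\mathbb R^J\times\mathbb R$ be a nondegenerate centered Gaussian vector with unknown covariance, subject to $\Gamma=\operatorname{Cov}(g)\succeq\gamma I$. We observe $n$ copies of $(g+\zeta,y)$, where $\zeta\sim\mathcal N(0,I_J)$ is independent noise. Let $r_n(J,\gamma)$ be the minimax mean absolute error for estimating the fraction of $\operatorname{Var}(y)$ explained by $g$.

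**Proposition 4.2.** Let Assumption 1 hold. Suppose that $J\ge1$, that $N(m-J)\ge\delta'n$ for a fixed $\delta'>1$, and that $\kappa\ge10N^2$. Then, for all large $n$,
$$
R_n(\kappa)\ge r_n(J,C_1N^2/\kappa)-e^{-cn},
$$
where $C_1,c>0$ depend only on $\delta$ and $\delta'$.

**Proposition 4.3.** There are absolute constants $c,C,J_0>0$ such that:

(i) $r_n(1,\gamma)\ge c/(1+\gamma\sqrt n)$ for all $\gamma>0$.

(ii) If $J_0\le J\le n$ and $\gamma\le c\sqrt{J/n}$, then $r_n(J,\gamma)\ge c\,J^{-C\sqrt\gamma\,(n/J)^{1/4}}$.

These propositions account for the exponent $5/2$. The hidden variable has variance of order $N^2/\kappa$ relative to its measurement error. Its dimension can be of order $m$, so the sampling error of its covariance is of order $\sqrt{m/n}\asymp N^{-1/2}$. The two quantities meet at $\kappa\asymp N^{5/2}$.

The matrices in our construction have bandwidth $m$ and condition number $O(\kappa)$. Hence, for $\kappa\ge1$, Theorem 4.1 also holds for the class of covariances with bandwidth $m$ and condition number at most $\kappa$.

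We next turn to whitening, on which HEDE relies.

**Theorem 4.4.** Under Assumption 1, there is an estimator $\hat\Sigma\succ0$ such that
$$
\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|\to0
$$
in probability, uniformly over $\mathcal S(\kappa)$, if and only if $\kappa=o(N^2)$. In that case $o(n)$ rows of the design suffice.

When $\kappa=o(N^2)$, we may spend $o(n)$ rows on $\hat\Sigma$ and whiten the rest. Conditionally on the first rows, the others are Gaussian with covariance $I+o_P(1)$. SLS Theorem 4.4 then applies to them, under its remaining assumptions on the signal, noise and tuning parameters. So HEDE's route through whitening extends to $\kappa=o(N^2)$ and no further.

Finally, SLS construct their covariance estimate for bounded blocks and sub-Gaussian designs. In that setting we obtain the rate for every $\kappa$.

**Theorem 4.5.** Let Assumption 1 hold with $m$ fixed. Enlarge the model by allowing $x=\Sigma^{1/2}z$, where the entries of $(z,\epsilon/\sigma)$ are independent with mean zero, variance one and sub-Gaussian norm at most $K_0$. Take $K_0$ large enough to include the Gaussian law. Then the minimax mean absolute error over $\mathcal S(\kappa)$ is of order
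$$
\min\{1,\ n^{-1/2}+\kappa\,n^{-5/2}\}.
$$
It is attained, without knowledge of $\kappa$, by the plug-in estimator with segments shortened by a constant factor depending on $K_0$.

## 5 Discussion

With uncorrelated blocks, conditioning has no effect on the minimax rate. With coupled blocks, the cost is governed by the ratio of coupling to least eigenvalue. Beyond $\kappa\asymp N^2$, a consistent method cannot rely on a consistent whitening matrix.

Several questions remain. The constants in the two exponents of Theorem 4.1(ii) do not match. For growing $m$, our upper bound assumes Gaussian data and a known $\kappa$, and we make no claim about its computational cost. Our lower bounds use Gaussian covariates. They therefore apply to the sub-Gaussian class of SLS, but we have not proved them for genotypes restricted to $\{0,1,2\}$.

## A Proof Notations and Conventions

Constants $c,C$ may change from line to line. They depend only on $\delta$, except where we say otherwise. We use three standard facts; see Vershynin (2010) for the first two.

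- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.
- **(F2)** The sample covariance $\hat S$ of $n$ independent isotropic sub-Gaussian vectors in $\mathbb R^d$ satisfies $\mathbb P(\|\hat S-I\|>t)\le2\exp\{Cd-cn\min(t,t^2)\}$. The constants depend on the sub-Gaussian norm.
- **(F3)** (Le Cam.) Suppose the values of a functional under two priors are separated by $s$, and the two mixture laws are at total variation distance at most $1/2$. Then the minimax mean absolute error is at least $s/8$.

## B Proof of the Lower Bounds in Theorem 4.1

We first deduce the bounds from the two propositions. Apply (F3) to $\Sigma=I$, a fixed unit vector $\beta$, and $\sigma^2\in\{1,1+n^{-1/2}\}$. This gives $R_n\ge cn^{-1/2}$. Assumption 1 permits $J=1$ in Proposition 4.2, so Proposition 4.3(i) yields, for every $\kappa$,
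$$
R_n(\kappa)\ge c\min\{1,(1+\kappa/N^2)/\sqrt n\}. \tag{2}
$$
This proves the lower bound in (i). It also proves the one in (ii) when either $m$ or $\Delta$ is below any given constant, because then (2) is at least $cm^{-1/2}$.

Otherwise take $J=\lfloor(1-1/\delta)m/2\rfloor$ and $\gamma=C_1N^2/\kappa$. Then $\gamma\sqrt{n/J}\asymp1/\Delta$, and Proposition 4.3(ii) gives the claim. All these bounds are at least polynomial in $1/n$, so the term $e^{-cn}$ is negligible.

### B.1 Proof of Proposition 4.2

**The chain.** Write block $a$ as $(u_a,\xi_a)\in\mathbb R^J\times\mathbb R^{m-J}$, with
$$
u_a=z_a-z_{a-1}+W_a\xi_a,\qquad a=1,\dots,N. \tag{3}
$$
Here the $W_a$ are matrices and $z_0=0$. The vectors $z_1,\dots,z_{N-1}$ and $\xi_1,\dots,\xi_N$ are independent standard Gaussians, and $z_N$ is a centered Gaussian independent of them. The sum $\sum_a(u_a-W_a\xi_a)$ equals $z_N$, so $z_N$ is a linear function of $x$.

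**Lemma B.1.** If $\operatorname{Cov}(z_N)\succeq\gamma'I$ and all $\|W_a\|\le1$, then $\Sigma\in\mathcal S\big(5N(N+1/\gamma')\big)$.

*Proof.* The only covariances between blocks are $\operatorname{Cov}(u_a,u_{a+1})=-I_J$. The variance of $\sum_a(b_a^\top u_a+c_a^\top\xi_a)$ equals $\mathcal E(b)+\sum_a\|c_a+W_a^\top b_a\|^2$, where
$$
\mathcal E(b)=\sum_{a<N}\|b_a-b_{a+1}\|^2+b_N^\top\operatorname{Cov}(z_N)b_N .
$$
Telescoping and Cauchy–Schwarz give
$$
\|b_a\|^2\le(N+1/\gamma')\,\mathcal E(b). \tag{4}
$$
Also $\|c_a\|^2\le2\|c_a+W_a^\top b_a\|^2+2\|b_a\|^2$. Summing over $a$ shows that $1/\lambda_{\min}(\Sigma)\le5N(N+1/\gamma')$. ∎

Fix a law for $(g,y)$ in the auxiliary problem. Set $z_N=\sqrt\omega\,g$, where $\omega=c/N$ is specified below, and take the other ingredients of (3) independent of $(g,y)$. Then $y$ follows a linear model in $x$, and $h^2$ is the auxiliary target for every value of $W$.

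Give the entries of the $W_a$ independent $\mathcal N(0,\tau^2)$ priors, with $\tau^2=1/(nN)$. By (F1), all $\|W_a\|\le1$ except with probability $e^{-cn}$. Choose $C_1=10/(\omega N)$. Then $\operatorname{Cov}(z_N)\succeq(10N/\kappa)I$, and Lemma B.1 gives $\Sigma\in\mathcal S(\kappa)$, because $5N^2+\kappa/2\le\kappa$.

**Simulating the design.** Let $\Xi_a$ be the data matrix of $\xi_a$, and put $\Xi=(\Xi_1,\dots,\Xi_N)$. Let $G_j\in\mathbb R^n$ contain the values of the $j$th coordinate of $g$. Stack the $j$th coordinates of $u_1,\dots,u_N$, over all individuals, into a vector in $(\mathbb R^n)^N$.

Integrate over $W$ and condition on $\Xi$ and the values of $(g,y)$. The $J$ stacked vectors are then independent, with laws $\mathcal N(\sqrt\omega\,EG_j,\mathbf K)$. Here $E$ embeds $\mathbb R^n$ as the last component, and for $\mathbf v=(v_1,\dots,v_N)$,
$$
\mathbf v^\top\mathbf K\mathbf v=\sum_{a<N}\|v_{a+1}-v_a\|^2+\tau^2\sum_a\|\Xi_a^\top v_a\|^2 .
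$$
The matrix $\Xi$ has at least $\delta'n$ columns. By (F1), $cnI\preceq\Xi\Xi^\top\preceq CnI$ except with probability $e^{-cn}$. Now
$$
\Xi^\top v_N=(\Xi_a^\top v_a)_{a\le N}+\sum_{b<N}\big(\mathbf 1_{\{a\le b\}}\,\Xi_a^\top(v_{b+1}-v_b)\big)_{a\le N}.
$$
The $b$th summand has norm at most $\|\Xi\|\,\|v_{b+1}-v_b\|$. Cauchy–Schwarz therefore gives
$$
cn\|v_N\|^2\le(\tau^{-2}+CnN)\,\mathbf v^\top\mathbf K\mathbf v .
$$
That is, $\mathbf K\succeq\omega EE^\top$ with $\omega=c/N$.

Given the auxiliary observations $G_j+Z_j$, where $Z_j\sim\mathcal N(0,I_n)$, we may thus draw $\Xi$ and form
$$
\sqrt\omega\,E(G_j+Z_j)+\mathcal N(0,\mathbf K-\omega EE^\top),
$$
independently for each $j$. This procedure uses no unknown parameter. Outside the exceptional event for $\Xi$, it reproduces the mixture law of the regression data. Any $[0,1]$-valued estimator of $h^2$ therefore gives an estimator for the auxiliary problem, with risk larger by at most $e^{-cn}$. ∎

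### B.2 Proof of Proposition 4.3

Constants in this subsection are absolute.

For (i), take $\operatorname{Var}(y)=1$, $\operatorname{Cov}(g,y)=\sqrt{\gamma/2}$, and $\Gamma\in\{\gamma,\gamma+n^{-1/2}\}$. The two observed laws differ only in the conditional variance of $g+\zeta$ given $y$, which is at least one. The Kullback–Leibler divergence between the samples is at most $1/4$, and the targets differ by $1/\{2(1+\gamma\sqrt n)\}$. Apply Pinsker's inequality and (F3).

For (ii), we hide a path in $\Gamma$ and flip the sign of its last edge. The path Laplacian plays the role it has in lower bounds for first-order optimization (Nesterov, 2004).

**Step 1: the family.** Put $d=J-2$, $k=\lceil2\log d\rceil$, and $\phi=c_1\sqrt{d/n}$, where $c_1$ is small. Let $L$ be the Laplacian of the path on $\{0,\dots,k+1\}$, so that $0\preceq L\preceq4I$. Let $A=\phi(L-I)$. For $V=(v_1,\dots,v_k)\in\mathbb R^{d\times k}$ define
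$$
Q=V^\top V,\qquad \bar Q=\operatorname{diag}(1,Q,1),\qquad \bar V=\operatorname{diag}(1,V,\pm1),\qquad P=I_J-\bar VA\bar V^\top .
$$
We only use $V$ with $\|Q-I\|\le1/2$, so that $\|P-I\|\le5\phi$.

Let $w_1,\dots,w_n$ be i.i.d. $\mathcal N(0,P^{-1})$, and put $Y=\sum_iw_iw_i^\top-nI$. Their density relative to standard Gaussian vectors is
$$
\exp\{-\Psi(Q)+\tfrac12\operatorname{tr}(A\bar V^\top Y\bar V)\},\qquad
\Psi(Q)=-\tfrac n2\{\log\det(I-A\bar Q)+\operatorname{tr}(A\bar Q)\}. \tag{5}
$$
Let $\Lambda$ be the middle $k\times k$ block of $nA^2(I-A)^{-1}$. Taylor's formula gives
$$
\big|\Psi(Q)-\Psi(I)-\tfrac12\operatorname{tr}\{\Lambda(Q-I)\}\big|\le Cc_1^2\,d\,\|Q-I\|_F^2 . \tag{6}
$$

**Step 2: the prior.** For both signs, give $V$ the density proportional to
$$
\exp\{-\tfrac d2\operatorname{tr}Q+\Psi(Q)-\tfrac12\operatorname{tr}(\Lambda Q)\}\ \mathbf 1\{\|Q-I\|\le1/2\}.
$$
The term $\Psi$ is included to cancel the determinant in (5).

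Passing from $V$ to $Q$ contributes the Wishart factor $(\det Q)^{(d-k-1)/2}$. For $|t|\le1/2$ we have $-t^2\le\log(1+t)-t\le-t^2/3$. Together with (6), this shows that on its support the log density of $Q$ lies, up to an additive constant, between
$$
-d\|Q-I\|_F^2-k^2\qquad\text{and}\qquad-\tfrac d{10}\|Q-I\|_F^2+k^2 .
$$
The support lies in a Frobenius ball of radius $\sqrt k$, in dimension at most $k^2$. Comparing its volume with that of the ball of radius $d^{-1/2}$ gives
$$
\mathbb P(\|Q-I\|_F>d^{-1/3})\le\exp(Ck^2\log d-d^{1/3}/10)\longrightarrow0\quad(d\to\infty). \tag{7}
$$

**Step 3: the mixtures are close.** Let $A_\circ$ and $Y_\circ$ be the middle blocks of $A$ and $Y$. Let $a_1$ and $a_k$ be $-\phi$ times the middle parts of the first and last columns of $Y$. Up to a factor common to both signs, the mixture density is
$$
\int\exp\{-\tfrac12\mathbf v^\top\mathcal Q\mathbf v+a_1^\top v_1\pm a_k^\top v_k\}\,\mathbf 1\{\|Q-I\|\le1/2\}\,d\mathbf v, \tag{8}
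$$
where $\mathbf v$ stacks the columns of $V$ and $\mathcal Q=dI+\Lambda\otimes I-A_\circ\otimes Y_\circ$.

By (F2), $\|Y\|\le C\sqrt{nd}$ with probability at least $1-2e^{-d}$ under either mixture. We work on this event. On it, $\|a_1\|$, $\|a_k\|$ and $\|\mathcal Q-dI\|$ are all at most $Cc_1d$.

Consider the Gaussian law of $\mathbf v$ obtained by dropping the indicator in (8). For a unit vector $e\in\mathbb R^k$, the vector $Ve$ has mean of norm at most $Cc_1$ and covariance between $(1\pm Cc_1)I/d$. Hence $|\|Ve\|^2-1|\le1/4$ with probability at least $1-2e^{-cd}$. A $1/4$-net of size $9^k$ shows that the indicator equals one with probability $1-o(1)$.

The ratio of the two integrals in (8) is therefore
$$
(1+o(1))\exp\{2a_k^\top(\mathcal Q^{-1})_{k1}\,a_1\}.
$$
We bound the corner block by the conjugation argument of Combes and Thomas (1973). Conjugating $A$ by $\operatorname{diag}(e^j)_j$ gives a matrix of norm at most $5\phi$. The same conjugation thus keeps $\|\mathcal Q-dI\|\le Cc_1d\le d/2$. It follows that $\|(\mathcal Q^{-1})_{k1}\|\le2e^{1-k}/d$, so the exponent is $O(de^{-k})=O(1/d)$. The total variation distance between the mixtures tends to zero as $d\to\infty$. By (7), this remains true after conditioning the prior on $\|Q-I\|\le d^{-1/3}$, which we now do.

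**Step 4: admissibility.** Put $\mu=\max(4\gamma/\phi,k^{-2})$ and $\alpha=1+\phi+\phi\mu$. The hypotheses of (ii) allow us to assume $\mu\le1/100$. Let the observed covariate $g+\zeta$ be $\sqrt\alpha\,w$. This corresponds to
$$
\Gamma=\alpha P^{-1}-I=\phi P^{-1}\mathcal L,\qquad \mathcal L=(1+\mu)I+\bar V(L-I)\bar V^\top .
$$
The matrix $\bar O=\bar V\bar Q^{-1/2}$ has orthonormal columns. Replacing $\bar V$ by $\bar O$ turns $\mathcal L$ into a matrix $\mathcal L_0\succeq\mu I$, with $\|\mathcal L-\mathcal L_0\|\le Cd^{-1/3}$. So $\mathcal L$ lies between $(1\pm Ck^2d^{-1/3})\mathcal L_0$. Since $P$ commutes with $\mathcal L$, we get $\Gamma\succeq(\phi\mu/4)I\succeq\gamma I$.

**Step 5: separation.** Let $\mathcal G=(\mu I+L)^{-1}$, and note that $\mathcal G_{00}\ge1/(1+\mu)$. Define
$$
b=b_0(1,0,\dots,0,1)^\top,\qquad b_0^2=\frac{\phi}{8\alpha\mathcal G_{00}}.
$$
Give $y$ the conditional law $\mathcal N(b^\top(g+\zeta),1)$ given $g+\zeta$. This law is the same for all parameters, so Step 3 applies to the full data.

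In the auxiliary model it corresponds to $\operatorname{Cov}(g,y)=(I+\Gamma)b$ and $\operatorname{Var}(y)=1+b^\top(I+\Gamma)b$. A Schur complement gives
$$
1-\operatorname{Var}(y\mid g)=b^\top(I+\Gamma^{-1})b=\frac\alpha\phi\,b^\top\mathcal L^{-1}b=\frac{1\pm\varrho}4+O(k^2d^{-1/3}),
$$
where $\varrho=\mathcal G_{0,k+1}/\mathcal G_{00}$. Solving the recurrence on the path, with $2\cosh\theta=2+\mu$, we find
$$
1\ge\varrho=\frac{\cosh(\theta/2)}{\cosh\{(k+3/2)\theta\}}\ge e^{-(k+1)\sqrt\mu}\ge cd^{-1/5}.
$$
In particular $\operatorname{Var}(y\mid g)>0$, so the parameter is admissible.

The corner entry of $(I-A)^{-1}$ is at most $2(3\phi)^{k+1}\le1/d$. Hence $\operatorname{Var}(y)=1+\alpha b^\top P^{-1}b$ is within $O(d^{-1/3})$ of a number in $[1,2]$ that depends on neither $V$ nor the sign. For large $d$, the targets $1-\operatorname{Var}(y\mid g)/\operatorname{Var}(y)$ under the two priors are thus separated by at least $\varrho/8$. Finally, $(k+1)\sqrt\mu\le2+C\sqrt{\gamma/\phi}\,\log d$, and (F3) proves (ii). ∎

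## C Proof of the Upper Bounds in Theorem 4.1

The estimator is invariant under rescaling of $y$, so assume $\operatorname{Var}(y)=1$. The estimates from fold 1 have mean error $O(n^{-1/2})$. It remains to bound the error of $\hat q$, up to events of small probability on which clipping bounds the loss by one.

### C.1 Conditioning of the separator matrix

Let $\chi_1,\chi_2$ be the diagonal matrices that equal $\cos(\pi a/2\ell)$ and $\sin(\pi a/2\ell)$ on block $a$. Put $\rho=\pi\sqrt\kappa/(2\ell)$. The first inequality below is the IMS localization formula (Simon, 1983).

**Lemma C.1.** For $\Sigma\in\mathcal S(\kappa)$ and any $\ell\ge1$,
$$
\chi_1\Sigma\chi_1+\chi_2\Sigma\chi_2\preceq(1+\rho^2)\Sigma,\qquad
\|\Sigma^{-1/2}[\chi_i,\Sigma]\Sigma^{-1/2}\|\le2\rho .
$$

*Proof.* A block-tridiagonal matrix with zero diagonal blocks has norm at most twice the largest norm of a block. The matrix $\sum_i\chi_i\Sigma\chi_i$ has blocks $\Sigma_{ab}\cos\{\pi(a-b)/2\ell\}$. It therefore differs from $\Sigma$ by at most $\rho^2\lambda_{\min}(\Sigma)$ in norm.

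Next, $\Sigma(t)=e^{\mathrm it\chi_i}\Sigma e^{-\mathrm it\chi_i}$ satisfies $\|\Sigma''(t)\|\le2\rho^2\lambda_{\min}(\Sigma)$. Taylor's formula gives
$$
0\preceq\Sigma(t)\preceq(1+\rho^2t^2)\Sigma+\mathrm it[\chi_i,\Sigma].
$$
Take $t=\pm1/\rho$. The case $\rho=0$ is trivial. ∎

Given $b=(b_t)$, write $\sum_tb_t^\top\tilde x_t=v^\top x$. The vector $\chi_1v$ equals $\pm b_t$ on even separators and zero on odd ones. Regressing out the segments can only lower the variance, so
$$
(\chi_1v)^\top\Sigma(\chi_1v)\ge\sum_{t\text{ even}}b_t^\top M_{tt}b_t .
$$
The same holds for $\chi_2$ and odd $t$. By Lemma C.1,
$$
\operatorname{diag}(M_{11},\dots,M_{TT})\preceq(1+\rho^2)M. \tag{9}
$$
After fold 2, we have $I/2\preceq M_{tt}\preceq2I$ for all $t$, except with probability $e^{-cn}$. Condition on that fold and this event. Then
$$
M\succeq\lambda I,\qquad \lambda=\frac1{2(1+\rho^2)}\asymp\frac1{1+\kappa/N^2}.
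$$

### C.2 The error of $\hat q$

We may write $H_i-M$ as a sum of at most $3T$ terms $F(z_iz_i^\top-I)F'$. Here the $z_i\sim\mathcal N(0,I_d)$ are independent, $d\le Cm$, and $\|F\|,\|F'\|\le2$.

Put $s=\lambda+\eta$, and let $\mathcal A$ be the event $\|\hat M-M\|\le s/16$. By (F2), for $K$ large,
$$
\mathbb E\|\hat M-M\|\le C\sqrt{m/n},\qquad \mathbb P(\mathcal A^c)\le2e^{-cns^2}.
$$
Let $\tilde M=BMB$ and $D=I-\tilde M=B(\hat M-M+\eta I)B$. On $\mathcal A$, the matrix $\hat M+\eta I$ lies between $(1\pm\frac1{16})(M+\eta I)$. Thus
$$
\|B\|^2\le\frac2s,\qquad \operatorname{spec}(\tilde M)\subset\Big[\frac\lambda{2s},2\Big],\qquad \|D\|\le\frac{2(\|\hat M-M\|+\eta)}s. \tag{10}
$$

**Lemma C.2.** Condition on $\hat M$ and on $\mathcal A$. Then $\mathbb E\,\mathcal U_j=D^j$. For unit vectors $a,b$ and $1\le j\le m$,
$$
\operatorname{Var}(a^\top\mathcal U_jb)^{1/2}\le\frac{j\nu(\|D\|+\nu)^{j-1}}{\sqrt m},\qquad \nu=\frac{C\sqrt{m/n}}s,
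$$
where $C$ does not depend on $K$.

We prove this in Section C.3. Choose $K$ so large that $\nu\le1/4$.

Since $T$ is bounded, $\operatorname{Cov}(\hat r)\preceq(C/n)I$. Also $q=(Br)^\top\tilde M^{-1}(Br)\le1$, so $\|Br\|^2\le2$ and $\mathbb E\|B\hat r\|^2\le2+Cm/(ns)\le C$. The quantities $\hat r$, $\hat r'$ and $(\mathcal U_j)_j$ are conditionally independent. Replace $\mathcal U_j$ by $D^j$, and then replace $\hat r$ and $\hat r'$ by $r$. On $\mathcal A$ this gives
$$
\mathbb E\big[|\hat q-q|\,\big|\,\hat M\big]\le\|I-\tilde Mf(D)\|+\frac{C\|f(D)\|}{\sqrt{ns}}+\frac{C\nu}{\sqrt m}\sum_{j\ge1}j|f_j|(\|D\|+\nu)^{j-1}. \tag{11}
$$
Note that $\eta/\lambda\le C(N^{-1/2}+\Delta)$.

**Case $\Delta\le c_0$.** For small $c_0$ we have $\eta\le s/16$, so $\|D\|\le1/4$ by (10). Take $f(t)=\sum_{j=0}^kt^j$ with $k=\lceil\log m\rceil$. The first term of (11) is $\|D^{k+1}\|\le\|D\|/m$, and its expectation on $\mathcal A$ is at most $C/(s\sqrt n)$. The other two terms and $\mathbb P(\mathcal A^c)$ obey the same bound. Since $s\ge\lambda$, this proves (i).

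**Case $\Delta>c_0$.** Put $a=\lambda/(2s)$, so that $a\ge c/\Delta$. Define $f$ through the Chebyshev polynomial $T_k$ by
$$
1-tf(1-t)=T_k\Big(\frac{2+a-2t}{2-a}\Big)\Big/T_k\Big(\frac{2+a}{2-a}\Big).
$$
This expression is at most $2e^{-k\sqrt a}$ in absolute value on $[a,2]$, and $\sum_j|f_j|\le C^k$. We have $\|D\|\le1$ and $s\sqrt n\ge\sqrt m$, so (11) is at most $2e^{-k\sqrt a}+C^k/\sqrt m$. Take $k=\lceil c\log m\rceil$ with $c$ small. Since $\mathbb P(\mathcal A^c)\le2e^{-cm}$, the risk is at most
$$
C\big(m^{-c/\sqrt\Delta}+m^{-1/4}\big).
$$
After decreasing $c$, this proves (ii). ∎

### C.3 Proof of Lemma C.2

Write each factor of $\mathcal U_j$ as $D-B(H_i-M)B$ and expand. The term without noise is $D^j$. A term with $l\ge1$ noise factors splits into at most $(3T)^l$ averages, over distinct indices, of
$$
a^\top F_0(z_{i_1}z_{i_1}^\top-I)F_1\cdots(z_{i_l}z_{i_l}^\top-I)F_l\,b,\qquad
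\prod_i\|F_i\|\le\|D\|^{j-l}(8/s)^l .
$$
Each average has mean zero. In its second moment, two index tuples contribute only if they form the same set.

View each factor $zz^\top-I$ as a vertex with a left and a right leg. By Wick's formula, the second moment is $1/\{n_0(n_0-1)\cdots(n_0-l+1)\}$ times a sum over gluings. A gluing matches the vertices of one copy bijectively with those of the other, each in one of two orientations. Its value is a product of two bilinear forms and one trace for each closed loop. It is therefore at most $d^{\#\text{loops}}\prod_i\|F_i\|^2$ in absolute value.

Glue the vertices of the first copy from left to right. There are at most $2l$ choices at each step. The right leg of the current vertex leads to an unglued vertex or to $b$, so it cannot close a loop. The left leg closes a loop only if it is glued to the other end of the path already attached to it. Thus at most one choice closes a loop, that choice closes exactly one, and the first step closes none. Consequently
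$$
\sum_{\text{gluings}}d^{\#\text{loops}}\le2l(d+2l)^{l-1}\le C^lm^{l-1}.
$$
Since $l\le m=o(n)$, each term with $l$ noise factors has $L^2$ norm at most $\|D\|^{j-l}\nu^l/\sqrt m$. Summing over the $\binom jl$ positions and over $l$ gives $\{(\|D\|+\nu)^j-\|D\|^j\}/\sqrt m$, which implies the lemma. ∎

## D Proof of Theorem 4.4

**Sufficiency.** Choose $\ell$ with $1+\sqrt\kappa\ll\ell\ll N$, so that $\rho\to0$ in Lemma C.1. Let $\Sigma_i$ be the principal submatrix of $\Sigma$ on the support of $\chi_i$. Pad its inverse with zeros, and put $\Omega=\sum_i\chi_i\Sigma_i^{-1}\chi_i$.

Let $F_i=\Sigma^{1/2}\chi_i\Sigma^{-1/2}$ and $\Pi_i=\Sigma^{1/2}\Sigma_i^{-1}\Sigma^{1/2}$. Then $\Pi_i$ is the orthogonal projection onto the range of $F_i$. Lemma C.1 gives $\|F_i\|^2\le1+\rho^2$ and $\|F_i-F_i^\top\|\le2\rho$. Hence
$$
\Sigma^{1/2}\Omega\Sigma^{1/2}=\sum_iF_i\Pi_iF_i^\top=\sum_iF_i^2+O(\rho)=I+O(\rho).
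$$
Each $\Sigma_i$ is block diagonal, with at most $N$ pieces of size at most $2\ell m$. Take $n_1$ rows, where $\ell m+\log n\ll n_1\ll n$. By (F2), the sample covariances estimate all the pieces with relative error $o_P(1)$. Substituting them in $\Omega$ and inverting gives $\hat\Sigma$.

**Necessity.** Suppose $\kappa\ge cN^2$ along a subsequence. Constants may now depend on this $c$. Put $N'=\min(N,\lfloor\sqrt{\kappa/10}\rfloor)$. Use the chain (3) on the first $N'$ blocks, with $J=1$ and $\operatorname{Var}(z_{N'})=1/N'$. Let the other SNPs be independent standard Gaussians, and take $\beta=0$.

Collect the $W_a$ into a vector $w$ of dimension $p'=N'(m-1)\ge cn$. Give it the prior $\mathcal N(0,\tau^2I)$, with $\tau^2=1/(nN')$. By Lemma B.1, $\Sigma\in\mathcal S(\kappa)$ with probability tending to one.

The variance of $\sum_au_a-v^\top\xi$ is $1/N'+\|v-w\|^2$. Let $\hat w$ minimize the same quadratic form computed under $\hat\Sigma$. If the whitening error is at most $\varepsilon\le1/2$, then
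$$
\frac1{N'}+\|\hat w-w\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac1{N'},\qquad\text{so}\qquad \|\hat w-w\|^2\le\frac{4\varepsilon}{N'}. \tag{12}
$$

On the other hand, the posterior of $w$ is Gaussian. By (4), the inverse covariance of $(z_a-z_{a-1})_a$ has diagonal entries at most $2N'$. With probability tending to one, every column of $\Xi$ has squared norm at most $2n$. The posterior precision then has diagonal entries at most $\tau^{-2}+4nN'=5\tau^{-2}$. So at least half of its eigenvalues are at most $10\tau^{-2}$.

By Anderson's inequality, any ball of squared radius $p'\tau^2/40$ has posterior probability at most $\mathbb P(\chi^2_{\lceil p'/2\rceil}\le p'/4)$, which tends to zero. Since $p'\tau^2\ge c/N'$, this contradicts (12) for small $\varepsilon$. ∎

## E Proof of Theorem 4.5

The lower bound is (2), with $N\asymp n$. For the upper bound, constants may also depend on $m$ and $K_0$. We use a standard leave-one-out calculation (compare Bai et al., 2007).

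**Lemma E.1.** Let $v_1,\dots,v_n\in\mathbb R^s$ be i.i.d. isotropic linear images of $(z,\epsilon/\sigma)$, with $s\le cn$ for a small constant $c$. Put $S=\sum_iv_iv_i^\top$. For every unit vector $a$,
$$
\mathbb E\min\{1,\,|(n-s)a^\top S^{-1}a-1|\}\le Cn^{-1/2},
$$
where the minimum is taken to be one if $S$ is singular.

*Proof.* Let $R=(S+I)^{-1}$, and let $R_1$ be the same matrix with $v_1$ omitted. Always $\|R_1\|\le1$, and by (F2), $\|R_1\|\le C/n$ except with probability $e^{-cn}$.

The Sherman–Morrison formula gives $|a^\top(R-R_1)a|\le(a^\top R_1v_1)^2$. Hence $\mathbb E|a^\top(R-R_1)a|\le Cn^{-2}$, and the Efron–Stein inequality gives $\operatorname{Var}(a^\top Ra)\le Cn^{-3}$. The same bound holds for $R_1$, so $\operatorname{Var}(\operatorname{tr}R_1)\le C/n$. Independence of the underlying entries gives $\operatorname{Var}(v_1^\top R_1v_1\mid R_1)\le C\|R_1\|_F^2$. Thus $v_1^\top R_1v_1$ is within $Cn^{-1/2}$ of $t=\mathbb E\operatorname{tr}R_1$ in $L^2$.

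From $I=SR+R$ we obtain
$$
1=n\,\mathbb E\frac{a^\top v_1v_1^\top R_1a}{1+v_1^\top R_1v_1}+O(n^{-1})=\frac{n\,\mathbb Ea^\top R_1a}{1+t}+O(n^{-1/2}).
$$
Averaging over an orthonormal basis gives $1+t=n/(n-s)+O(n^{-1/2})$. Therefore $(n-s)\,\mathbb Ea^\top Ra=1+O(n^{-1/2})$. Finally, $\|S^{-1}-R\|\le Cn^{-2}$ except with probability $e^{-cn}$. ∎

Shorten the segments so that the lemma applies to every regression in Section 3.1. In each one, whiten the regressors and the population residuals of the responses. The residual cross-product matrix is then the inverse of a principal block of $S^{-1}$ of bounded size. By polarization, the residual covariance, normalized by its degrees of freedom, has a relative error whose truncation at one has mean $O(n^{-1/2})$.

The plug-in estimator is invariant under changes of coordinates within each separator and under rescaling of $y$. So assume $M_{tt}=I$ and $\operatorname{Var}(y)=1$. By (9), $M\succeq\lambda I$ with $\lambda=1/(1+\rho^2)$.

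Let $\varepsilon$ be the largest error among the estimates of $M$, $r$, $\operatorname{Var}(y)$ and the $q_t$. Then $\mathbb E\min(1,\varepsilon)\le Cn^{-1/2}$. If $\varepsilon\le\lambda/2$, then $\hat M^{-1}$ lies between $(1\pm2\varepsilon/\lambda)M^{-1}$, and $\|M^{-1/2}(\hat r-r)\|\le\varepsilon/\sqrt\lambda$. In that case $|\hat r^\top\hat M^{-1}\hat r-q|\le C\varepsilon/\lambda$. Otherwise clipping bounds the loss by one. In both cases
$$
|\hat h^2-h^2|\le C\min(1,\varepsilon)/\lambda .
$$
Taking expectations and using $1/\lambda\le C(1+\kappa/n^2)$ completes the proof. ∎
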